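# The Exact Number of Training Domains for Set-Valued Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier is useful under domain shift if it keeps a prescribed recall on all but an $\epsilon$ fraction of unseen domains. Tsibulsky, Nevo and Shalit (2025) showed that, for linear predictors with $K$ labels in $\mathbb R^d$, a sample of $O(K^2(d+\log(K/\delta))/\epsilon^2)$ training domains gives this guarantee with confidence $1-\delta$, provided the classes are Gaussian with proportional covariances. We remove the covariance restriction and determine the number of domains needed, including the leading constant. For $d\ge2$ and any recall target above one half, as $K/\epsilon\to\infty$, it is

$$(1+o(1))\,\frac{aK\ln(K/\epsilon)+\ln(1/\delta)}{\ln\frac1{1-\epsilon}} .$$

Here $a=\lfloor d/2\rfloor$ for shared covariances, $a=\lceil d/2\rceil$ for proportional covariances, and $a=d-1$ for arbitrary covariances. The constant remains $d-1$ for elliptical laws and for Gaussian mixtures with a fixed number of components. The lower bound holds for every algorithm that returns a linear predictor with optimally small sets. For log-concave domains, no finite number suffices.

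## 1 Introduction

A diagnostic model trained in a few hospitals will be used in others, and it should miss few cases of each disease in almost all of them. Tsibulsky, Nevo and Shalit (2025), henceforth TNS, approach this form of Domain Generalization (DG) with predictors that output sets of labels. They fix a recall target, enforce it in each training domain, and seek the smallest sets that meet it.

Their main result, Theorem 3.7, says that a linear predictor meeting the target on enough training domains also meets it on most new ones. The number of domains is quadratic in both the number of labels and $1/\epsilon$. Each class must also be Gaussian, with a covariance that changes between domains only by a scalar. TNS identify this restriction as a limitation and study its removal experimentally. Since every additional domain may be another hospital, we ask how many domains are really needed and how many the restriction saves.

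In **Section 2** we define two domain complexities, one for the guarantee of TNS and one for learning the smallest sets.

In **Section 3.1** we bound them by a weighted count of failure patterns.

In **Section 3.2** we show that both are infinite for log-concave domains arbitrarily close to a Gaussian.

In **Section 3.3** we determine both, up to a factor $1+o(1)$, in five models. The covariance restriction turns out to save at most a factor of two asymptotically.

## 2 Multi-Domain Set-Valued Learning

### 2.1 Problem Setting

Features lie in $\mathbb R^d$ and labels in a set $\mathcal Y$ of size $K$. A domain $e$ specifies a law $P_{e,y}$ of $X$ given $Y=y$ for each label. All such laws in this paper have densities. The $m$ training domains and the test domain are drawn independently from a distribution $D$. As in Theorem 3.7 of TNS, the training domains are known exactly. We make the usual measurability assumptions.

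A linear classifier is a function $f_{w,b}(x)=\mathbb 1[w\cdot x\le b]$. It *rejects* $x$ if $w\cdot x>b$. A linear set predictor $h$ consists of one such classifier $h_y$ per label and outputs $h(x)=\{y:h_y(x)=1\}$. Our upper bounds apply in particular to classifiers through the origin.

### 2.2 Learning Objective

Fix a recall target $1-\gamma$, with $0<\gamma<1$. A classifier $f$ *fails* on a law $P$ if $P[f(X)=0]\ge\gamma$. For $w\ne0$,

$$f_{w,b}\text{ fails on }P\iff b\le q_P(w):=\max\{t:P[w\cdot X>t]\ge\gamma\}. \tag{1}$$

A predictor $h$ fails on $e$ if some $h_y$ fails on $P_{e,y}$. In the notation of TNS, this is the event $\mathbb 1_{\mathcal L_{recall},\gamma}(h,e)=1$. Write $\operatorname{err}(h)$ for its probability under $D$. Call $h$ *consistent* if it fails on no training domain.

A *model* restricts the laws $P_{e,y}$. Given a model, we study two quantities.

- $m_{\rm all}(\epsilon,\delta)$ is the least $m$ such that, for every $D$, with probability at least $1-\delta$ every consistent linear $h$ has $\operatorname{err}(h)\le\epsilon$. This is the quantity that TNS bound.
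- $m_{\rm opt}(\epsilon,\delta)$ is the least $m$ for which some algorithm, possibly randomized, does the following. It receives the training domains and a finite pool $Q\subset\mathbb R^d$ on which set size is measured. For every $D$ and $Q$, with probability at least $1-\delta$ it returns a linear $\hat h$ with
$$\operatorname{err}(\hat h)\le\epsilon,\qquad \sum_{x\in Q}|\hat h(x)|\le\min_{h\text{ linear},\ \operatorname{err}(h)=0}\ \sum_{x\in Q}|h(x)|.$$

Returning a consistent predictor of least size on $Q$ shows that $m_{\rm opt}\le m_{\rm all}$. We prove upper bounds for $m_{\rm all}$ and lower bounds for $m_{\rm opt}$.

### 2.3 Related Work

Dwork, Hu and Shao (2025) treat arbitrary domains, but allow a margin $\alpha>0$ between the training and test error thresholds. Their dimension is $\Theta(\mathrm{VC}\cdot\log(1/\alpha))$ in the worst case, so their general VC bound gives nothing at the zero margin considered here. Dwork, Ghasemi and Hu (2026) reduce the number of labeled examples in that setting. Duchi et al. (2024) obtain coverage in new environments by conformal and jackknife methods.

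In a single domain, Kontorovich and Larsen (2026) give a fine-grained study of uniform convergence for halfspaces. Coupon-collector lower bounds appear in Auer and Ortner (2007) and, for proper learners, in Bousquet et al. (2020). The growth $K\log K$ for $K$-fold unions is due to Eisenstat and Angluin (2007), and to Csikós, Kupavskii and Mustafa (2019) for halfspaces.

Our upper bounds borrow the long ghost sample of Komlós, Pach and Woeginger (1992), the sampling method of Clarkson and Shor (1989), and the idea of counting only small ranges (see Kupavskii and Zhivotovskiy, 2017). The three values of $a$ are familiar exponents in geometry. They govern convex hulls of points (McMullen, 1970), convex hulls of spheres (Boissonnat et al., 1996), and envelopes of algebraic functions (Sharir, 1994). Lemma A.4 is Sharir's argument, written out for o-minimal families so that it covers Gaussian mixtures.

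## 3 Generalization Bounds

### 3.1 Counting Failure Sets

**Definition 3.1.** The *failure set* of a classifier on a list of laws $P_1,\dots,P_n$ is the set of indices on which it fails. For $s\ge0$, let

$$Z(n,s)=\max\sum_T e^{-s|T|}.$$

The sum is over the distinct failure sets of linear classifiers. The maximum is over lists of at most $n$ laws, with repetitions allowed, that the model permits for a single label.

At $s=0$ this is the usual growth function. A small positive $s$ discounts large failure sets, which lets us distinguish models whose growth functions are similar.

**Theorem 3.2.** *Let $n>m$, $0\le s\le m/n$ and $t=\lfloor\epsilon(n-m)\rfloor$. The probability that some consistent linear $h$ has $\operatorname{err}(h)>\epsilon$ is at most*

$$2\,Z(n,s)^K\,e^{st}\,(1-t/n)^m .$$

The proof is in Appendix A.1.

### 3.2 Failure on Log-Concave Domains

Theorem 3.6 of TNS rules out uniform convergence over unrestricted domains. The obstruction persists for nearly Gaussian domains, and it applies to every algorithm in the definition of $m_{\rm opt}$.

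**Theorem 3.3.** *Let $d\ge2$, $\gamma<1/2$, $\epsilon,\delta\le1/2$ and $\kappa>0$. Suppose each $P_{e,y}$ may be any log-concave law whose density is within a factor $1\pm\kappa$ of the standard Gaussian density. If $K/\epsilon$ exceeds an absolute constant, then $m_{\rm opt}=m_{\rm all}=\infty$.*

The proof is in Appendix A.2.

### 3.3 Restrictions on the Domains and Their Exact Cost

We consider five models. All covariance and scatter matrices are positive definite. The second model is that of TNS.

| Model | $P_{e,y}$ | $a$ |
|---|---|---|
| Shared | $N(\mu_{e,y},\Sigma_y)$ | $\lfloor d/2\rfloor$ |
| Proportional | $N(\mu_{e,y},\sigma_{e,y}\Sigma_y)$ | $\lceil d/2\rceil$ |
| Gaussian | $N(\mu_{e,y},\Sigma_{e,y})$ | $d-1$ |
| Elliptical | law of $\mu_{e,y}+\Sigma_{e,y}^{1/2}U_{e,y}$, with $U_{e,y}$ rotation invariant | $d-1$ |
| $k$-mixture | any mixture of at most $k$ Gaussians | $d-1$ |

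In the elliptical model, the law of $U_{e,y}$ may vary freely with the domain and label and need not have moments. We begin with an explicit bound valid for all parameter values.

**Theorem 3.4.** *In the first four models, for all $d,K\ge1$ and $\gamma,\epsilon,\delta\in(0,1)$,*

$$m_{\rm all}(\epsilon,\delta)\le\left\lceil\frac4\epsilon\left((d+1)K\ln\frac{700K}{\epsilon}+\ln\frac4\delta\right)\right\rceil .$$

This follows from a standard count of sign patterns (Appendix A.3). Our main result gives the exact asymptotics.

**Theorem 3.5.** *Let $d\ge2$, $\gamma<1/2$ and $\epsilon,\delta\in(0,1/2]$. In each of the five models, both $m_{\rm all}(\epsilon,\delta)$ and $m_{\rm opt}(\epsilon,\delta)$ equal*

$$(1+o(1))\,\frac{aK\ln(K/\epsilon)+\ln(1/\delta)}{\ln\frac1{1-\epsilon}}\qquad\text{as }K/\epsilon\to\infty .$$

*In the first four models, the $o(1)$ term is bounded by a function of $K/\epsilon$ alone. In the mixture model, this function may also depend on $d$ and $k$. The upper bounds hold for every $\gamma\in(0,1)$.*

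The proof is in Appendix A.4. In the setting of TNS, for small $\epsilon$, the number of domains is therefore asymptotic to

$$\frac{\lceil d/2\rceil K\ln(K/\epsilon)+\ln(1/\delta)}{\epsilon}.$$

Once covariances are unrestricted, heavy tails or a fixed number of mixture components have no further first-order cost.

We also obtain the order of the dimension that TNS introduce. It is the largest number of domains on which linear set predictors realize every failure pattern.

**Corollary 3.6.** *In the first four models, for $d\ge2$ and $\gamma<1/2$, we have $VCdim_{\mathcal L_{recall},\gamma}=\Theta(dK\log(2K))$, with absolute constants.*

The proof is in Appendix A.5.

The lower bound on $m_{\rm opt}$ concerns linear outputs, exact size optimality and a worst-case pool. It does not restrict methods that relax one of these requirements.

## References

- Auer, P. and Ortner, R. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 2007.
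- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- Boissonnat, J.-D., Cérézo, A., Devillers, O., Duquesne, J. and Yvinec, M. An algorithm for constructing the convex hull of a set of spheres in dimension $d$. *Comput. Geom.*, 1996.
- Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- Csikós, M., Kupavskii, A. and Mustafa, N. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- Duchi, J., Gupta, S., Jiang, K. and Sur, P. Predictive inference in multi-environment scenarios. arXiv:2403.16336, 2024.
- Dwork, C., Ghasemi, A. and Hu, L. Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
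- Dwork, C., Hu, L. and Shao, H. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.
- Eisenstat, D. and Angluin, D. The VC dimension of $k$-fold union. *Inform. Process. Lett.*, 2007.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Komlós, J., Pach, J. and Woeginger, G. Almost tight bounds for $\epsilon$-nets. *Discrete Comput. Geom.*, 1992.
- Kontorovich, A. and Larsen, K. G. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
- Kupavskii, A. and Zhivotovskiy, N. When are epsilon-nets small? arXiv:1711.10414, 2017.
- McMullen, P. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
- Sharir, M. Almost tight upper bounds for lower envelopes in higher dimensions. *Discrete Comput. Geom.*, 1994.
- Tsibulsky, R., Nevo, D. and Shalit, U. Set valued predictions for robust domain generalization. *ICML*, 2025. arXiv:2507.03146.
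- Wilkie, A. A theorem of the complement and some new o-minimal structures. *Selecta Math.*, 1999.

## A Proofs of the Theoretical Claims

Throughout, $\Phi$ is the standard normal distribution function, $z=\Phi^{-1}(1-\gamma)$ and $\lambda=\ln\frac1{1-\epsilon}$. For $\epsilon\le1/2$ we have $\epsilon\le\lambda\le2\epsilon$.

When counting failure sets we may assume $w\neq0$. Indeed, constant classifiers give only the empty and full sets, and by (1) these also arise for $w\ne0$.

### A.1 Proof of Theorem 3.2

Fix $n$ domains and number the labels $1,\dots,K$. The set of domains on which $h$ fails is $T=T_1\cup\dots\cup T_K$, where $T_y$ is the failure set of $h_y$. Put $A_y=T_y\setminus(T_1\cup\dots\cup T_{y-1})$. These sets partition $T$.

Given $A_1,\dots,A_{y-1}$, the set $A_y$ is a failure set for label $y$ on the list of remaining domains. Summing over $A_K$, then $A_{K-1}$, and so on gives

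$$\sum_T e^{-s|T|}\le Z(n,s)^K, \tag{2}$$

where $T$ ranges over the distinct failure sets of set predictors.

Now draw $n-m$ additional domains. A consistent $h$ with $\operatorname{err}(h)>\epsilon$, chosen from the training sample, fails on at least $t$ of them with probability at least $1/2$. This is because a binomial variable is at least the floor of its mean with probability at least $1/2$.

Conditionally on the $n$ domains, we may take the training positions to be a uniform $m$-subset. They avoid a fixed $T$ with $|T|\ge t$ with probability at most

$$\Big(1-\frac{|T|}n\Big)^m\le\Big(1-\frac tn\Big)^m\Big(1-\frac{|T|-t}n\Big)^m\le\Big(1-\frac tn\Big)^m e^{-s(|T|-t)}.$$

Sum over $T$ using (2) and multiply by two. ∎

### A.2 Proof of Theorem 3.3

Here $\gamma<1/2$, so $z>0$. We first prove a general lower bound, which we use again for Theorem 3.5.

**Definition A.1.** A model has an *$a$-grid* if, for every $N$, there are continuous functions $\varphi_{il}$ on the unit sphere, for $i\in[a]$ and $l\in[N+1]$, and distinct unit vectors $w_j$, for $j\in[N+1]^a$, with the following properties.

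1. For every $j$,
$$\min_i\varphi_{i,j_i}(w_j)>\max_{i,\ l\ne j_i}\varphi_{il}(w_j).$$
2. For all small $\xi>0$, the model permits a list of laws $P_{il}$ for each label such that, uniformly over unit vectors $w$,
$$q_{P_{il}}(w)=z+\xi\varphi_{il}(w)+O(\xi^2).$$

**Lemma A.2.** *For every $\eta\in(0,1/10)$ there is a constant $c_\eta$ with the following property. If a model has an $a$-grid, $\epsilon,\delta\le1/2$ and $K/\epsilon\ge c_\eta$, then*

$$m_{\rm opt}\ge(1-4\eta)\,\frac{aK\ln(K/\epsilon)+\ln(1/\delta)}{\lambda}.$$

*Proof.* Take a grid with $N=\lfloor(1-2\eta)K/\lambda\rfloor$. This number is large when $c_\eta$ is large.

**The pool.** Choose $\beta_j<\beta_j'$ strictly between the two sides of property 1. Let $Q$ consist of the points $x_j=(z+\xi\beta_j')w_j$, and let $f_j=f_{w_j,\,z+\xi\beta_j}$. For small $\xi$, the classifier $f_j$ rejects $x_j$ and fails exactly on the laws $P_{i,j_i}$, $i\in[a]$.

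We claim that, for small $\xi$:

> $(*)$ A linear classifier that does not fail on all the laws rejects at most one point of $Q$. If it rejects $x_j$, it fails on $P_{i,j_i}$ for every $i$.

This is clear for constant classifiers, so take $|w|=1$. Fix $C>\max_{i,l}\|\varphi_{il}\|_\infty$. Since the classifier does not fail on all the laws, $b>z-C\xi$. If it rejects $x_j$, then

$$z-C\xi<b<(z+\xi\beta_j')\,w\cdot w_j .$$

As $z>0$, this gives $|w-w_j|=O(\sqrt\xi)$, which can hold for only one $j$. It also gives $b<z+\xi\beta_j'$. By continuity of $\varphi_{i,j_i}$, the right side is less than $q_{P_{i,j_i}}(w)$ for small $\xi$. This proves $(*)$. Fix such a $\xi$.

**The distribution.** For each label, choose a hidden vector $j^*(y)\in[N+1]^a$ independently and uniformly. Under $D$, the laws $P_{e,y}$ are independent across labels, and $P_{e,y}$ is uniform on the $aN$ laws $P_{il}$ with $l\ne j_i^*(y)$.

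Call each pair $(y,i)$ a *row*. It has $N+1$ entries, one of which is hidden. We let the algorithm see the indices of the sampled entries. All hidden vectors compatible with the sample have the same likelihood. So, given the sample, the hidden entries are independent and uniform among the unseen entries of their rows.

The predictor $(f_{j^*(y)})_y$ has error zero and rejects one pool point per label. By $(*)$, a successful output must also reject exactly one point $x_{\hat j(y)}$ per label. We regard $\hat j$ as a guess of $j^*$, defined arbitrarily for outputs of any other form.

If $r_y$ rows of label $y$ are guessed wrongly, then $(*)$ and independence across labels give

$$\operatorname{err}(\hat h)\ge1-\prod_y\Big(1-\frac{r_y}{aN}\Big)\ge1-\exp\Big(-\frac{\sum_y r_y}{aN}\Big).$$

Since $(1-\eta)K/N>\lambda$, the algorithm is unsuccessful whenever at least $(1-\eta)aK$ rows are guessed wrongly.

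**The first term.** Let $m_1=\lfloor(1-\eta)(aN-1)\ln N\rfloor$. After $m_1$ domains, a given non-hidden entry is unseen with probability

$$\Big(1-\frac1{aN}\Big)^{m_1}\ge e^{-m_1/(aN-1)}\ge N^{\eta-1}.$$

Within a row, these events are pairwise negatively correlated. The number of unseen non-hidden entries in a row therefore has mean at least $N^\eta$ and variance at most its mean. By Chebyshev's inequality, it is below $N^\eta/2$ with probability at most $4N^{-\eta}$.

Each row is thus guessed correctly with probability at most $6N^{-\eta}$, which is at most $\eta/4$ for large $N$. By Markov's inequality, an algorithm using $m_1$ domains is unsuccessful with probability at least $3/4>\delta$.

**The confidence term.** The same estimate shows that, with probability at least $3/4$, at least $(1-\eta)aK$ rows have an unseen non-hidden entry after $m_1$ domains. Mark one such entry in each of these rows. A further $m_2$ domains avoid all marked entries with probability at least $(1-1/N)^{Km_2}$.

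Given any sample of this kind, each of these rows has at least two unseen entries. The algorithm then guesses all of them wrongly with conditional probability at least $2^{-aK}$. An algorithm using $m_1+m_2$ domains is therefore unsuccessful with probability at least

$$\tfrac34\,2^{-aK}e^{-Km_2/(N-1)}.$$

This exceeds $\delta$ for

$$m_2=\Big\lfloor\frac{N-1}K\Big(\ln\frac1\delta-(aK+1)\ln2\Big)\Big\rfloor,$$

provided this number is nonnegative.

These probabilities are averages over $j^*$, so for each algorithm they are attained or exceeded by some fixed $D$. An algorithm may ignore extra domains, and hence $m_{\rm opt}>m_1+\max(m_2,0)$. Finally,

$$m_1+m_2\ge(1-\eta)(aN-1)\ln N+\frac{N-1}{K}\ln\frac1\delta-2aN-2 .$$

This gives the stated bound once $K/\epsilon$ is large in terms of $\eta$ alone. ∎

*Proof of Theorem 3.3.* By Lemma A.2 with $\eta=1/20$, it suffices to construct an $a$-grid for every $a$.

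Choose any distinct unit vectors $w_j$, which is possible as $d\ge2$. The halfspaces $H_j=\{x:w_j\cdot x>z\}$ have distinct boundaries. Their indicators and the constant function are therefore linearly independent as distributions. It follows that there are smooth compactly supported functions $\psi_{il}$ with

$$\int\psi_{il}=0,\qquad \int_{H_j}\psi_{il}=\mathbb 1[l=j_i]\quad\text{for all }j.$$

Let $P_{il}$ have density $G+\xi\psi_{il}$, where $G$ is the standard Gaussian density. For small $\xi$, this is within a factor $1\pm\kappa$ of $G$. Its logarithm has Hessian $-I+O(\xi)$ uniformly, so it is log-concave. For unit $w$,

$$P_{il}[w\cdot X>b]=1-\Phi(b)+\xi\int_{w\cdot x>b}\psi_{il},$$

and the integral is bounded and Lipschitz in $b$, uniformly in $w$. Property 2 thus holds with

$$\varphi_{il}(w)=\frac1{\Phi'(z)}\int_{w\cdot x>z}\psi_{il}.$$

Property 1 follows from the choice of $\psi_{il}$. ∎

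### A.3 Proof of Theorem 3.4

The elliptical model contains the first three. For an elliptical law $P$,

$$q_P(w)=w\cdot\mu+z_P\sqrt{w^\top\Sigma w},\qquad z_P=\max\{t:\Pr[U_1>t]\ge\gamma\}. \tag{3}$$

Whether $f_{w,b}$ fails on a given $P$ is determined by the signs of

$$b-w\cdot\mu\qquad\text{and}\qquad(b-w\cdot\mu)^2-z_P^2\,w^\top\Sigma w .$$

These are polynomials of degree at most two in $p=d+1$ variables.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $r\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta r/p)^p$ sign vectors in $\{-,0,+\}^r$. It yields

$$Z(n,0)\le(32en/p)^p\qquad(n\ge p). \tag{4}$$

Apply Theorem 3.2 with $n=2m$ and $s=0$. The probability of a bad consistent predictor is at most $4(64em/p)^{pK}e^{-\epsilon m/2}$. Since $\ln u\le u$,

$$\ln\frac{64em}p\le\ln\frac{256eK}\epsilon+\frac{\epsilon m}{4pK}.$$

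The probability is therefore at most $4(700K/\epsilon)^{pK}e^{-\epsilon m/4}$, which is at most $\delta$ for the stated $m$. ∎

### A.4 Proof of Theorem 3.5

#### A.4.1 The lower bound

By Lemma A.2, it suffices to construct grids. In the first two models we take $\Sigma_y=I$. Let $u_1,\dots,u_{N+1}$ be distinct unit vectors in $\mathbb R^2$, and let $w^{(i)}$ denote the $i$-th pair of coordinates of $w$. Write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis.

**Shared covariances, $a=\lfloor d/2\rfloor$.** On unit vectors, the law $N(\xi\mu,I)$ has $q(w)=z+\xi\,w\cdot\mu$. So any linear functions satisfy property 2. Take

$$\varphi_{il}(w)=\sqrt a\,u_l\cdot w^{(i)},\qquad w_j=a^{-1/2}(u_{j_1},\dots,u_{j_a}),$$

appending a zero coordinate if $d$ is odd. Then $\varphi_{il}(w_j)=u_l\cdot u_{j_i}$. This equals one if $l=j_i$ and is smaller otherwise.

**Proportional covariances, $a=\lceil d/2\rceil$.** Only odd $d=2a-1\ge3$ needs a new construction. The law $N(\xi\mu,(1+\xi r/z)^2I)$ has $q(w)=z+\xi(w\cdot\mu+r)$, so affine functions are now allowed.

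Choose $c$ with $\max_{l\ne l'}u_l\cdot u_{l'}<c<1$, and put $s_l=l\tau$ for a small $\tau>0$. Define

$$\varphi_{il}(w)=\sqrt{a-1}\,u_l\cdot w^{(i)}-c\quad(i<a),\qquad \varphi_{al}(w)=2s_l\,w\cdot\mathbf e_d-s_l^2 .$$

For a given $j$, write $s=s_{j_a}$ and set

$$w_j=\Big(\sqrt{\tfrac{1-s^2}{a-1}}\,(u_{j_1},\dots,u_{j_{a-1}}),\ s\Big).$$

We compare each value with $\beta=s^2-\tau^2/2$. In the last row, $\varphi_{al}(w_j)=s^2-(s-s_l)^2$ is above $\beta$ for $l=j_a$ and below it otherwise. For $i<a$, the difference $\varphi_{il}(w_j)-\beta$ tends to $u_l\cdot u_{j_i}-c$ as $\tau\to0$. This limit is positive for $l=j_i$ and negative otherwise. So property 1 holds for small $\tau$.

**Arbitrary covariances, $a=d-1$.** The law $N(0,I-(2\xi/z)vv^\top)$ has $q(w)=z-\xi(v\cdot w)^2+O(\xi^2)$. Take

$$\varphi_{il}(w)=-\big((\mathbf e_i-l\,\mathbf e_d)\cdot w\big)^2,$$

and let $w_j$ be the unit vector in the direction $(j_1,\dots,j_{d-1},1)$. Then $\varphi_{il}(w_j)$ is zero if $l=j_i$ and negative otherwise. The elliptical and mixture models contain this grid too.

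#### A.4.2 The upper bound

**Lemma A.3.** *In each model, for all $\eta,s>0$, there is $C\ge1$ such that for every $n$,*

$$Z(n,s)\le\big(C(1+n/a)\big)^{(1+\eta)a}.$$

*In the first four models, $C$ depends only on $\eta$ and $s$. For mixtures it may also depend on $d$ and $k$.*

We first deduce the upper bound. Let $\eta=1/M$ for an integer $M\ge10$, and apply Theorem 3.2 with $n=Mm$ and $s=\eta^2$. Then $st\le\eta\epsilon m$. As $\epsilon\le1/2$,

$$1-t/n\le1-\epsilon+\eta\epsilon+1/n\le e^{-\lambda}(1+2\eta\epsilon+2/n).$$

For $m\ge a$, Lemma A.3 therefore bounds the probability of a bad consistent predictor by

$$4\,(C'm/a)^{(1+\eta)aK}e^{-(1-3\eta)\lambda m},\qquad C'=C(M+1).$$

Using $\ln\frac ma\le\ln\frac K{\eta\epsilon}+\frac{\eta\epsilon m}{aK}$, we see that this is at most $\delta$ whenever

$$m\ge\frac{(1+\eta)aK\ln\frac{C'K}{\eta\epsilon}+\ln\frac4\delta}{(1-5\eta)\lambda}.$$

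Every such $m$ is at least $a$. Letting $K/\epsilon\to\infty$ and then $M\to\infty$ gives the upper bound with the claimed uniformity.

To prove Lemma A.3 we need the following count. We use two standard properties of o-minimal expansions of the real field (van den Dries, 1998, Chapter 3). The sets in a definable family have uniformly boundedly many connected components, and they can be partitioned into uniformly boundedly many cells.

**Lemma A.4.** *Fix a family of smooth functions $\mathbb R^p\to\mathbb R$, with $p\ge1$, that is definable in an o-minimal expansion of the real field. For every $\eta>0$ there is $C$ such that, for any members $q_1,\dots,q_n$ and any $t\ge1$, at most $Cn^{p+\eta}t^{p+1}$ sets of the form $\{i:q_i(x)\ge b\}$ have size at most $t$.*

*Proof.* **Reduction to vertices.** We may assume that the family is closed under adding constants. Put $g_i(x,b)=q_i(x)-b$.

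Adding sufficiently small positive constants to the $q_i$ preserves each of the finitely many sets being counted. By Sard's theorem, we can choose the constants so that zero is a regular value of $(g_i)_{i\in I}$ for every $I$. Call such a list *transversal*. The intersection of graphs $\Gamma_I=\{g_i=0\text{ for all }i\in I\}$ is then a manifold of dimension $p+1-|I|$, and is empty if $|I|>p+1$. It has at most $J$ components, where $J$ depends only on the family.

A *vertex* is a point of some $\Gamma_I$ with $|I|=p+1$. The *depth* of a point is the number of $g_i$ that are positive there.

Let $T$ be one of the sets being counted. The closed set

$$S_T=\{g_i\ge0\text{ for }i\in T,\ \ g_i\le0\text{ for }i\notin T\}$$

is nonempty. Choose a point in it whose set $I$ of vanishing functions is maximal, and let $A$ be the component of $\Gamma_I$ through that point. By maximality, no other $g_i$ vanishes on $A\cap S_T$. Thus $A\cap S_T$ is both open and closed in $A$, and so equals $A$.

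It follows that $I$, $A$ and $T\cap I$ determine $T$. There are $O(n^p)$ such triples with $|I|\le p$. In every other triple, $A$ is a vertex of depth at most $|T|$. It remains to count these vertices.

**Sampling.** The *index* of a vertex in $\Gamma_I$ is the number of points of $\Gamma_I$ with strictly larger first coordinate. Let $V_j(n,t)$ be the maximum number of vertices of depth at most $t$ and index at most $j$, over transversal lists of at most $n$ functions. Thus $V_{-1}=0$, and $V_J$ counts all indices. Put

$$\alpha_j=\inf\{\alpha\ge p:V_j(n,0)=O(n^\alpha)\}\le p+1 .$$

Keep each function independently with probability $1/(t+1)$. A vertex of depth at most $t$ becomes a vertex of depth zero, with the same index, with probability at least $e^{-1}(t+1)^{-p-1}$. Taking expectations gives

$$V_j(n,t)=O\big(t^{p+1}(n/t)^\alpha\big)\qquad(\alpha>\alpha_j,\ 1\le t\le n). \tag{5}$$

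**Charging.** We claim that for $0\le j\le J$,

$$V_j(n,0)=O\big(n^p+V_J(n,t)/t+V_{j-1}(n,t)\big). \tag{6}$$

By cell decomposition, each curve $\Gamma_{I'}$ with $|I'|=p$ splits into $O(1)$ points and arcs. Each arc either has constant first coordinate or is a continuous graph over an open interval of that coordinate.

Let $v\in\Gamma_I$ be a vertex of depth zero and index at most $j$. Let $(\tau_i)_{i\in I}$ be the basis of $\mathbb R^{p+1}$ dual to the differentials $dg_i$ at $v$. Every $dg_i$ takes the value one on $(0,\dots,0,-1)$, so this vector equals $\sum_i\tau_i$. The first coordinates of the $\tau_i$ therefore sum to zero. They are not all zero, so some $\tau_i$ has positive first coordinate.

This $\tau_i$ is tangent to the curve $\Gamma_{I\setminus\{i\}}$, and $g_i$ increases in its direction. Apart from $O(n^p)$ vertices that are points of the decompositions, $v$ lies on an arc of this curve parametrized by the first coordinate. Follow the arc from $v$ in the increasing direction for as long as $g_i>0$, and call the resulting open subarc $B_v$.

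Every point of $B_v$ has positive depth, whereas its starting point has depth zero. Hence the subarcs $B_v$ on any one curve are disjoint. There are three cases.

1. $B_v$ reaches the end of its arc. This happens at most once per arc, so for $O(n^p)$ vertices.
2. At least $t$ graphs outside $I$ meet $B_v$. Take the first meeting point with each of the first $t$ graphs encountered. These are $t$ distinct vertices. Each has depth at most $t$, because only $g_i$ and the functions already encountered can be positive there. Every vertex lies on $p+1$ curves, so this case occurs at most $(p+1)V_J(n,t)/t$ times.
3. Otherwise, $B_v$ ends at a point $v'\in\Gamma_I$ after meeting fewer than $t$ other graphs. Then $v'$ has depth at most $t$ and smaller index than $v$. At most $J$ vertices lead to the same $v'$, so this case occurs at most $J\,V_{j-1}(n,t)$ times.

This proves (6).

**The exponent.** Take $t=\lceil n^\kappa\rceil$ with $0<\kappa<1$. By (5) and (6),

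$$\alpha_j\le\max\big\{p,\ \ \kappa p+(1-\kappa)\alpha_J,\ \ \kappa(p+1)+(1-\kappa)\alpha_{j-1}\big\}.$$

Suppose $\alpha_J>p$. Then $\alpha_{-1}=p<\alpha_J$. Whenever $\alpha_{j-1}<\alpha_J$, a sufficiently small $\kappa$ gives $\alpha_j<\alpha_J$. Induction leads to a contradiction at $j=J$. Hence $\alpha_J=p$, and (5) proves the lemma for $t\le n$. Larger $t$ add no further sets. ∎

*Proof of Lemma A.3.* **Shared and proportional covariances.** By (1) and (3), every failure set in the shared model is cut by a halfspace from the points $\mu_i\in\mathbb R^d$. In the proportional model, it is cut by a halfspace from the points $(\mu_i,\sqrt{\sigma_i})\in\mathbb R^{d+1}$. In both cases we have points in $\mathbb R^p$ with $a=\lfloor p/2\rfloor$ and $p\le3a$.

Lists of at most $p$ points have at most $2^p$ subsets, so consider a longer list. We can make all cuts strict and then perturb the points into general position without losing any cut.

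For a cut $T$, the coefficient vectors of the hyperplanes weakly separating $T$ from its complement form a nonzero pointed cone. An extreme ray of this cone gives an oriented hyperplane $H$ through exactly $p$ points. The points strictly on its positive side are those of $T\setminus H$. Write $\ell(H)$ for their number. Each $H$ arises from at most $2^p$ cuts, so

$$\sum_T e^{-s|T|}\le2^p\sum_H e^{-s\ell(H)}.$$

Keep each point independently with probability $\rho=1-e^{-s}$. With probability $\rho^pe^{-s\ell(H)}$, all $p$ points on $H$ are kept and none on its positive side is. Such hyperplanes define facets of the convex hull of the sample, or there are at most two of them if exactly $p$ points are kept.

By the upper bound theorem (McMullen, 1970), a $p$-dimensional polytope with at most $n$ vertices has at most $2\binom n{\lfloor p/2\rfloor}$ facets. Taking expectations gives

$$\sum_T e^{-s|T|}\le2(2/\rho)^p\binom na\le\Big(\frac{16e}{\rho^3}\cdot\frac na\Big)^a,$$

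as required.

**The remaining models, for fixed $d$.** Rescale $(w,b)$ by a positive number so that some coordinate of $w$ is $\pm1$. This gives $2d$ charts, each a copy of $\mathbb R^{d-1}$ on which $w\ne0$.

On each chart, the functions (3) are smooth and form a semialgebraic family with parameters $\mu,\Sigma,z_P$. For a mixture with weights $\pi_r$, the value $q_P(w)$ is the unique solution $b$ of

$$\sum_{r=1}^k\pi_r\,\Phi\!\left(\frac{w\cdot\mu_r-b}{\sqrt{w^\top\Sigma_rw}}\right)=\gamma .$$

The left side has strictly negative derivative in $b$, so $q_P$ is smooth. The family is definable from $\Phi$, with $\gamma$ as one of its parameters. The function $\Phi$ is Pfaffian, and the real field expanded by all total Pfaffian functions is o-minimal (Wilkie, 1999).

Lemma A.4 thus applies with $p=d-1=a$, and gives

$$Z(n,s)\le2d\,Cn^{a+\eta}\sum_{t\ge0}(t+1)^de^{-st}.$$

This proves the lemma with a constant that may depend on $d$, and on $k$ for mixtures.

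**Uniformity in $d$.** In the Gaussian and elliptical models, (4) gives $Z(n,s)\le(32e(1+n/a))^{d+1}$. This proves the lemma with $C=32e$ whenever $d+1\le(1+\eta)(d-1)$. For each $\eta$, only finitely many dimensions remain, and we take the largest of their constants. ∎

This completes the proof of Theorem 3.5.

### A.5 Proof of Corollary 3.6

If $n$ domains are shattered, then (2) and (4) give

$$2^n\le\Big(32e\Big(1+\frac n{d+1}\Big)\Big)^{(d+1)K}.$$

Hence $n=O(dK\log(2K))$.

Conversely, let $V$ be the dimension. The $\epsilon$-net theorem (Blumer et al., 1989) gives $m_{\rm all}(\epsilon,1/2)=O(V\ln(1/\epsilon)/\epsilon)$. Fix $\epsilon$ to be a sufficiently small absolute constant. Theorem 3.5 then gives $m_{\rm all}(\epsilon,1/2)=\Omega(dK\log(2K))$ for every $K\ge1$ and $d\ge2$. Therefore $V=\Omega(dK\log(2K))$. ∎
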